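\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Rest points and a trapping transition in an analog solver for Boolean satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analog $k$-SAT solver of Ercsey-Ravasz and Toroczkai \cite{ERT} descends an energy whose clause weights grow exponentially. Its chaos has been attributed to unstable points at which the search stands still without a solution. Here we locate these points and analyse their stability. Each one is the worst point for the clauses that hold it in place: it uniquely maximizes their smallest violation. The energy grows there at a rate between $2^{-k}$ and $(k-1)^{k-1}/k^k$, and both bounds are attained. For $k=3$ each such point is a saddle, unless all the spins in those clauses vanish. For random $3$-SAT of density at most $5.2$ we deduce that, with high probability, almost every trajectory whose spins converge ends in a solution cluster. Other ensembles behave differently. In regular random $k$-SAT the centre of the hypercube starts to attract an open set of initial conditions at a density that we determine exactly. This density is below $11.66$ for every $k$, and so lies deep in the satisfiable phase when $k$ is large. The centre also attracts in every instance of every locked occupation problem \cite{ZM} that is written with one clause per forbidden assignment.
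\end{abstract}

\newpage

Boolean satisfiability is the standard test for new methods of combinatorial search, because every problem in NP reduces to it \cite{Cook}. A $k$-SAT formula has $N$ Boolean variables and $M=\alpha N$ clauses. Each clause is the OR of $k\ge3$ distinct variables, some of them negated, and a solution makes all clauses TRUE. A literal is pure if its negation does not occur. The \emph{core} is what remains when clauses containing a pure literal are deleted for as long as possible.

Ercsey-Ravasz and Toroczkai \cite{ERT} proposed to search for solutions with a differential equation. The variables become spins $\bm s\in{\cal H}_N=[-1,1]^N$. Let $c_{mi}=1$, $-1$ or $0$ according as variable $i$ is unnegated in, negated in, or absent from clause $m$. Give the clause a weight $a_m>0$, and put
\[
K_m(\bm s)=2^{-k}\prod_{i}(1-c_{mi}s_i),\qquad V(\bm s,\bm a)=\sum_m a_mK_m(\bm s)^2 .
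\]
Their solver is the flow
\begin{equation}\label{flow}
\dot{\bm s}=-\nabla_sV,\qquad \dot a_m=a_mK_m
\end{equation}
on $\Omega={\cal H}_N\times(0,\infty)^M$. The points at which all $K_m$ vanish fill the faces spanned by the solution clusters. We call all other points of ${\cal H}_N$ non-solutions. The system has since been used to measure the hardness of puzzles and random formulae \cite{Sudoku,Varga}, and as the basis of circuit designs \cite{Yin}.

The weights can grow for ever while the spins stand still. In \cite{ERT} the points where this happens are proposed as the saddles that organize the chaotic transients, and a sketch (Supplementary sect.~E there) argues that they are always unstable. They are not located there, and later numerical work casts doubt on the sketch. Moln\'ar et al.\ \cite{Molnar} added a term to $V$ to keep their MaxSAT solver away from the centre $\bm s=\bm0$. Pershin and Nguyen \cite{PN} saw the spins tend to $\bm0$ in simulations of small satisfiable XORSAT instances. Rigorous results on a related method, gradient descent with fixed weights, appear in \cite{Karalias}. We know of no classification of these points for (\ref{flow}), and of no theorem on their stability in a random ensemble.

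Here we ask where these points are, and which of them can hold the search. Write $A=\sum_ma_m$, $p_m=a_m/A$, $W(\bm s,\bm p)=\sum_mp_mK_m^2$ and $\bar K=\sum_mp_mK_m$. Then (\ref{flow}) becomes
\begin{equation}\label{norm}
\dot{\bm s}=-A\,\nabla_sW,\qquad \dot p_m=p_m(K_m-\bar K),\qquad \dot A=A\bar K .
\end{equation}
A \emph{rest point} is a pair $(\bm s,\bm p)$, with $\bm p$ a probability vector, such that $\nabla_sW=\bm0$ and the $K_m$ have a common value $\lambda>0$ on the support $G$ of $\bm p$. We allow zeros in $\bm p$, since they arise in the limit $t\to\infty$. We call $\lambda$ the \emph{level}. The rest point is \emph{central} if $s_i=0$ for every variable occurring in $G$. It is a \emph{saddle} if the Hessian $\nabla_s^2W$ has a negative eigenvalue.

A non-solution $\bm s^*$ is a \emph{trap} if, for each of its neighbourhoods, the initial conditions whose spins eventually stay in that neighbourhood have positive Lebesgue measure in $\Omega$. It \emph{attracts} if the spins converge to it from a nonempty open subset of $\Omega$. A non-solution that attracts is a trap.

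The first three results concern arbitrary formulae (Supplementary sects.~A--D).

\medskip\noindent{\bf (i)} \emph{A formula has a rest point if and only if its core is nonempty. At a rest point with support $G$, the spins of the variables of $G$ are the unique maximizer of $\min_{m\in G}K_m$, and}
\begin{equation}\label{window}
2^{-k}\;\le\;\lambda\;\le\;\frac{(k-1)^{k-1}}{k^k}.
\end{equation}
\emph{Both bounds are attained, the lower one exactly at the central rest points.}

\medskip\noindent{\bf (ii)} \emph{If the spins of a trajectory converge to a non-solution $\bm s^*$, then there is a rest point $(\bm s^*,\bm p)$ of level $\lambda=\max_mK_m(\bm s^*)$, and $V=e^{(\lambda+o(1))t}$. If $\bm s^*$ is a trap, there is such a rest point that is not a saddle. Conversely, let $(\bm s^*,\bm p)$ be a rest point with all $p_m>0$ and positive definite Hessian. Then, for each $A_0>0$, the spins converge to $\bm s^*$ from a neighbourhood of $(\bm s^*,A_0\bm p)$.}

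\medskip\noindent{\bf (iii)} \emph{For $k=3$, every rest point that is not central is a saddle. For $k=6$ this is false.}

\medskip
So a flow designed to minimize violation can stall only where it maximizes the violation of the dominant clauses. In $3$-SAT the largest $K_m$ at such a point lies in the narrow interval $[1/8,\,4/27]$, and at a trap it equals $1/8$. The upper bound in (\ref{window}) coincides with Shearer's constant for the Lov\'asz local lemma \cite{Shearer}.

Whether central rest points can be stable depends on the ensemble. In random $k$-SAT the clauses are independent and uniform. In \emph{regular} random $k$-SAT \cite{Rathi} of even degree $d=k\alpha$, one takes $d/2$ copies of each literal and partitions them uniformly into clauses, conditioned on no clause containing a variable twice. We fix $k$ and $\alpha$, and write w.h.p.\ for ``with probability tending to one as $N\to\infty$'' (Supplementary sects.~E--G).

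\medskip\noindent{\bf (iv)} \emph{In random $3$-SAT with $\alpha\le5.2$, w.h.p.\ every rest point is a saddle and there is no trap. Hence, for almost every initial condition in $\Omega$, the spins either converge to a point of a solution cluster or do not converge.}

\medskip\noindent{\bf (v)} \emph{For $k\ge3$ put}
\begin{equation}\label{dk}
d_k=6k-4+4\sqrt{(k-1)(2k-1)} .
\end{equation}
\emph{In regular random $k$-SAT with $d<d_k$, w.h.p.\ every central rest point is a saddle. The centre is then not a trap, and if $k=3$ there is no trap at all. If $d>d_k$, w.h.p.\ the centre attracts, and its basin contains a neighbourhood of $\bm s=\bm0$, $\bm a=(1,\dots,1)$.}

\medskip
Result (iv) covers the whole satisfiable phase, since the expected number of solutions tends to zero for $\alpha>\ln2/\ln(8/7)=5.19\ldots$ It confirms, for the main ensemble of \cite{ERT}, the assertion that the spins do not get stuck at a point. Result (v) shows that this assertion breaks down at a sharp \emph{trapping transition}
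\[
\alpha_t(k)=d_k/k=8.88\ldots,\ 9.58\ldots,\ 10\qquad(k=3,4,5).
\]
We have $\alpha_t(k)<6+4\sqrt2<11.66$ for all $k$, whereas the satisfiability threshold grows exponentially in $k$ \cite{Rathi}. In particular, the local lemma \cite{EL} makes every formula of degree $d\le2^k/(ek)$ satisfiable, and for $k\ge13$ this range contains even degrees above $d_k$.

The second benchmark in \cite{ERT} consists of the locked occupation problems \cite{ZM}. A locked constraint on $k\ge3$ variables prescribes the allowed numbers of TRUE variables. It forbids $0$ and $k$, and it never allows two consecutive numbers. An example is $+1$-in-$3$-SAT. We write these constraints, and the parity equations of XORSAT, with one $k$-clause for each forbidden assignment. This is the encoding used for XORSAT in \cite{ERT}. Encodings with shorter clauses are not covered here. By the \emph{standard start} we mean $a_m(0)=1$ with $\bm s(0)$ uniform in ${\cal H}_N$ (Supplementary sects.~H, I).

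\medskip\noindent{\bf (vi)} \emph{With this encoding, the centre attracts in every instance of a locked occupation problem or of $k$-XORSAT, $k\ge3$, once unused variables are discarded.}

\medskip\noindent{\bf (vii)} \emph{In random $3$-XORSAT with $\gamma N$ equations, $\gamma>0$ fixed, w.h.p.\ the standard start converges to a solution cluster with probability at most $e^{-c(\gamma)N}$, where $c(\gamma)>0$. In any $3$-XORSAT instance in which each variable lies in exactly $d$ equations and any two equations share at most one variable, the standard start converges to the centre with probability at least $1-CNe^{-cd}$, where $c,C>0$ are absolute constants.}

\medskip
These results prove the convergence to zero seen in \cite{PN}, and show that its basin can fill almost all of the cube. The right-hand sides of the equations are arbitrary in the last statement, so it includes satisfiable instances.

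The sketch in \cite{ERT} misses a negative feedback. It observes that a small change of the weights makes one $K_m$ the largest, and concludes that the weight $a_m$ runs away. But when the Hessian is positive the spins yield to that weight, which lowers $K_m$ and restores the balance.

Several questions remain. Result (iv) does not exclude trajectories that move for ever, and its ``almost every'' refers to the initial weights as well as the spins. In (v) and (vi) we do not estimate the size of the basin. We do not know whether (iii) holds for $k=4,5$. Finally, all our statements concern the long-time behaviour of the flow. They do not say whether the signs of the spins spell out a solution at some moment on the way.

\subsection*{Methods}

The results are proved without simulation. Sect.~B adapts the principle that gradient methods avoid strict saddles \cite{Lee} to weights that need not converge. The Lyapunov function in sect.~C extends Volterra's function from population dynamics \cite{HS}. The test vectors in sect.~E are of Alon--Boppana type, and similar waves on trees were used for regular NAE-$3$-SAT in \cite{DMOSS}. Sect.~G combines the strong convergence theorem of Barbieri and Jezernik \cite{BJ}, stated there, with IMS localization \cite{CFKS}. Sect.~H uses pairwise independent distributions, which are familiar from hardness of approximation \cite{AM}. Here they are placed on the forbidden assignments.

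\appendix
\section*{Supplementary Information}

We write $i\in m$ when variable $i$ occurs in clause $m$. At a rest point, for $\bm v\in\mathbb R^N$ and $m\in G$, put
\[
g_{mi}=\frac{c_{mi}v_i}{1-c_{mi}s_i},\qquad Y_m=\sum_{i\in m}g_{mi},\qquad q_m=2Y_m^2-\sum_{i\in m}g_{mi}^2 .
\]
Since $K_m(\bm s+\bm v)=\lambda\prod_{i\in m}(1-g_{mi})$, we have
\begin{equation}\label{exp}
K_m(\bm s+\bm v)^2=\lambda^2\bigl(1-2Y_m+q_m+O(|\bm v|^3)\bigr).
\end{equation}
Thus $\nabla_sW=\bm0$ says that $\sum_mp_mY_m=0$ for all $\bm v$, and the Hessian is a positive multiple of the form $q(\bm v)=\sum_mp_mq_m$. At a central rest point these become
\begin{equation}\label{central}
\sum_mp_mc_{mi}=0\ \text{ for all }i,\qquad
q(\bm v)=\sum_mp_m\Bigl[2\Bigl(\sum_{i\in m}c_{mi}v_i\Bigr)^2-\sum_{i\in m}v_i^2\Bigr].
\end{equation}

\paragraph{A. The location of rest points.}
Consider a rest point and a variable $i$ of $G$. Let $P_i^\pm$ be the total $p$-weight of the clauses with $c_{mi}=\pm1$, and let $P_i=P_i^++P_i^-$. All factors $1-c_{mi}s_i$ with $m\in G$ are positive because $\lambda>0$, and $\sum_{m\in G}p_mc_{mi}/(1-c_{mi}s_i)=0$. So $i$ occurs in $G$ with both signs, $|s_i|<1$, and
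\begin{equation}\label{balance}
P_i^\pm=P_i\,(1\mp s_i)/2 .
\end{equation}
In particular $G$ has no pure literal, and so it lies in the core.

Conversely, suppose that the core is nonempty. The minimum of the $K_m$ over the core is positive at $\bm0$, and it vanishes when any core variable equals $\pm1$. It therefore has an interior maximum. There $\bm0$ is a convex combination of the gradients of the minimal $K_m$, since otherwise some direction would increase them all. The coefficients of this combination define a rest point.

At any rest point, the function $\sum_{m\in G}p_m\ln K_m$ is strictly concave in the variables of $G$, and its gradient $\nabla_sW/(2\lambda^2)$ vanishes at $\bm s$. If $\bm s'$ differs from $\bm s$ in one of these variables, it follows that
\[
\min_{m\in G}K_m(\bm s')\le\prod_{m\in G}K_m(\bm s')^{p_m}<\lambda .
\]
This proves that $\bm s$ is the unique maximizer. Taking $\bm s'=\bm0$ gives the lower bound in (\ref{window}) and its case of equality.

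Let $\rho$ be the largest $|s_i|$ among the variables of $G$. A variable attaining it has $c_{mi}s_i=\rho$ in some clause of $G$, and so
\begin{equation}\label{rho}
1\le2^k\lambda\le(1-\rho)(1+\rho)^{k-1}.
\end{equation}
The right side is largest at $\rho=1-2/k$, which gives the upper bound in (\ref{window}). To attain it, take the $k$ clauses on $k$ variables that have exactly one unnegated variable, with equal weights and all $s_i=1-2/k$. Two clauses with opposite sign vectors attain the lower bound. This proves (i).

\paragraph{B. Trajectories that stall.}
Let $\bm s^*$ be a non-solution and let $\lambda=\max_mK_m(\bm s^*)$. Let ${\cal P}$ be the compact, possibly empty, set of $\bm p$ for which $(\bm s^*,\bm p)$ is a rest point of level $\lambda$. In the time $\sigma=\int_0^tA\,dt'$, and with $\epsilon=1/A$, system (\ref{norm}) becomes the polynomial system
\begin{equation}\label{fast}
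\frac{d\bm s}{d\sigma}=-\nabla_sW,\qquad \frac{dp_m}{d\sigma}=\epsilon p_m(K_m-\bar K),\qquad \frac{d\epsilon}{d\sigma}=-\epsilon^2\bar K
\end{equation}
for $z=(\bm s,\bm p,\epsilon)$ in the affine space $\sum_mp_m=1$.

\medskip\noindent{\bf B.1 The weights drift slowly.}
\emph{Given $L\ge2$ and $\eta>0$, there is $\delta>0$ with the following property. If the spins eventually stay within $\delta$ of $\bm s^*$, then for every large integer $n$ there is $\bm p\in{\cal P}$ such that $z(\sigma)$ is within $\eta$ of $(\bm s^*,\bm p,0)$ for all $\sigma\in[n,Ln]$.}

Indeed, for small $\delta$, each clause with $K_m(\bm s^*)<\lambda$ has $p_m\to0$, and all other clauses eventually have $K_m=\lambda+O(\delta)$. So eventually $dA/d\sigma=\bar K\ge\lambda/2$ and $\sum_mp_m|K_m-\bar K|=O(\delta)$. Hence $\epsilon=O(1/\sigma)$, and $\bm p$ changes by $O(\delta\ln L)$ during $[n,Ln]$. Integrating the first equation of (\ref{fast}) over $[n,n+1]$ gives $\nabla_sW(\bm s^*,\bm p(n))=O(\delta)$. The implied constants depend only on the formula and on $\bm s^*$. By compactness of the simplex, $\bm p(n)$ is within $\eta/2$ of a point of ${\cal P}$ once $\delta$ is small and $n$ is large. The claim follows.

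In particular, ${\cal P}$ is nonempty if $\bm s^*$ is a trap or the limit of the spins of a trajectory. In the latter case $t^{-1}\ln a_m\to K_m(\bm s^*)$, which gives $V=e^{(\lambda+o(1))t}$.

\medskip\noindent{\bf B.2 Few points linger at a saddle.}
Let $z^*=(\bm s^*,\bm p,0)$ correspond to a saddle. It is an equilibrium of (\ref{fast}). Its Jacobian $J$ is block triangular, with diagonal blocks $-\nabla_s^2W$, $0$ and $0$, and so has a positive eigenvalue. Split displacements as $(u,v)$ along the unstable and centre-stable subspaces. Choose inner products and $c>0$ such that $\langle Ju,u\rangle\ge4c|u|^2$ and $\langle Jv,v\rangle\le c|v|^2$. In a small ball $U$ about $z^*$, the difference of two trajectories satisfies
\[
|u|'\ge4c|u|-\tfrac c2(|u|+|v|),\qquad |v|'\le c|v|+\tfrac c2(|u|+|v|).
\]
The cone $|v|\le|u|$ is therefore preserved, and in it $|u|'\ge3c|u|$. Two points with the same $v$-coordinate that both stay in $U$ for a time $S$ are thus at distance $O(e^{-3cS})$. By Fubini's theorem, the points that stay in $U$ for a time $S$ have volume $O(e^{-cS})$.

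\medskip\noindent{\bf B.3 Saddles do not make a trap.}
Suppose that every $\bm p\in{\cal P}$ gives a saddle. Cover $\{\bm s^*\}\times{\cal P}\times\{0\}$ by finitely many open balls $U_j$ from B.2, with a common $c$. Choose $\eta$ such that each $\eta$-ball centred on this set lies in some $U_j$.

The compact set $Z$ given by $\bm s\in{\cal H}_N$, $p_m\ge0$, $0\le\epsilon\le1$ is forward invariant. Let $B$ bound the absolute divergence of (\ref{fast}) on $Z$, and choose $L\ge2$ with $c(L-1)>B$. By Liouville's formula, the points of $Z$ whose trajectories lie in a single $U_j$ throughout $[n,Ln]$ have volume
\[
O\bigl(e^{Bn-c(L-1)n}\bigr).
\]
This is summable, so almost every point has this property for only finitely many $n$. By B.1, the points of $Z$ whose spins eventually stay within $\delta$ of $\bm s^*$ form a null set. Any trajectory in $\Omega$ with this behaviour enters $Z$, because $A\to\infty$, and preimages of null sets under the time-$t$ maps are null. Hence $\bm s^*$ is not a trap.

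\paragraph{C. Stable rest points attract.}
Let $(\bm s^*,\bm p)$ be a rest point with all $p_m>0$ and with $q$ positive definite. By sect.~A, $\bm s^*$ is an interior point. Put
\[
\bm w=A_0\bm p,\quad \tau=\lambda t,\quad b_m=a_me^{-\tau},\quad \kappa_m=K_m/\lambda,\quad \bm v=\bm s-\bm s^*,\quad \mu=\lambda e^\tau .
\]
With a prime for $d/d\tau$, system (\ref{flow}) reads $\bm v'=-\mu\sum_mb_m\nabla\kappa_m^2$ and $b_m'=b_m(\kappa_m-1)$. From (\ref{exp}) and $\sum_mw_mY_m=0$ we obtain
\begin{equation}\label{radial}
\frac{(|\bm v|^2)'}{4\mu}=\sum_m(b_m-w_m)Y_m-A_0q(\bm v)+O\bigl((|\bm v|+|\bm b-\bm w|)|\bm v|^2\bigr).
\end{equation}
Consider the nonnegative function
\[
\Psi=\sum_m\Bigl(b_m-w_m-w_m\ln\frac{b_m}{w_m}\Bigr)+\frac{|\bm v|^2}{4\mu}.
\]
The sum has derivative $\sum_m(b_m-w_m)(\kappa_m-1)$. As $\kappa_m-1=-Y_m+O(|\bm v|^2)$, this cancels the first term on the right of (\ref{radial}). Since $\mu$ increases, there are $c,r>0$ such that
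\[
\Psi'\le-c|\bm v|^2\qquad\text{when }|\bm v|\le r,\ |\bm b-\bm w|\le r .
\]
Choose $r_1<r$ so small that (\ref{radial}) is negative when $|\bm v|=r$ and $|\bm b-\bm w|\le r_1$. A trajectory started close enough to $(\bm v,\bm b)=(\bm0,\bm w)$ then never leaves the region $|\bm v|<r$, $|\bm b-\bm w|<r_1$. The sign of (\ref{radial}) blocks the first boundary, and the smallness of $\Psi$ blocks the second. Consequently $\int_0^\infty|\bm v|^2d\tau<\infty$.

We may take $r$ and $r_1$ so small that in this region $\sum_mb_m\kappa_m^2$ is uniformly convex in $\bm v$, with a critical point $\hat{\bm v}(\bm b)$ that depends smoothly on $\bm b$. Since $\bm b'$ is bounded, $\hat{\bm v}$ is Lipschitz in $\tau$, and
\[
|\bm v-\hat{\bm v}|'\le-c_1\mu\,|\bm v-\hat{\bm v}|+C_1
\]
for some constants $c_1,C_1>0$. Thus $|\bm v-\hat{\bm v}|=O(e^{-\tau})$. The function $\hat{\bm v}$ is Lipschitz and square integrable, so it tends to $\bm0$, and hence so does $\bm v$. This completes the proof of (ii).

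\paragraph{D. Three literals per clause.}
Let $k=3$. By (\ref{rho}), $(1-\rho)(1+\rho)^2\ge1$, so that $\rho\le(\sqrt5-1)/2$. Every variable of $G$ therefore has $s_i^2<2/5$. On these variables take the test direction
\[
v_i=(1-s_i^2)\artanh s_i .
\]
Let $\phi(y)=\int_0^y\artanh x\,dx=y\artanh y+\frac12\ln(1-y^2)$. This function is even, and convexity of $\artanh$ on $[0,1)$ gives $0\le\phi(y)\le\frac12y\artanh y$. With $y=c_{mi}s_i$ we have
\[
g_{mi}=(1+y)\artanh y=\phi(s_i)-\ln(1-y).
\]
All clauses of $G$ have $K_m=\lambda$, and so
\[
Y_m=\sum_{i\in m}\phi(s_i)-\ln(8\lambda).
\]
Under $\bm p$ the mean of $Y_m$ is zero. Its second moment is thus the variance of $\sum_{i\in m}\phi(s_i)$, and
\[
\sum_mp_mY_m^2\le\sum_mp_m\Bigl(\sum_{i\in m}\phi(s_i)\Bigr)^2\le3\sum_iP_i\,\phi(s_i)^2\le\frac34\sum_iP_i\,s_i^2\artanh^2s_i .
\]
On the other hand, (\ref{balance}) gives $\sum_mp_mg_{mi}^2=P_i(1-s_i^2)\artanh^2s_i$. Hence
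\[
q(\bm v)\le\sum_iP_i\Bigl(\frac52s_i^2-1\Bigr)\artanh^2s_i ,
\]
which is negative unless the rest point is central.

For $k=6$, let $\varepsilon\in(0,0.04)$ solve $\varepsilon(1-\varepsilon)^4=1/32$. On $x_1,\dots,x_6$ take the six clauses with exactly one unnegated variable, each with weight $1$. Add the clauses $\bar x_i\vee C$, each with weight $(1/\varepsilon-6)/16$, where $C$ runs over the $16$ clauses of a parity equation on five further variables. Set the first six spins to $1-2\varepsilon$ and the other five to $0$. Then every $K_m$ equals $(1-\varepsilon)/32$ and (\ref{balance}) holds, so normalizing the weights gives a rest point that is not central.

Write $v_i=2\varepsilon(1-\varepsilon)u_i$ for $i\le6$. The forms $q_m$ of the first six clauses add up to
\[
2\sum_i\Bigl(u_i-\varepsilon\sum_ju_j\Bigr)^2-\bigl((1-\varepsilon)^2+5\varepsilon^2\bigr)|\bm u|^2\ \ge\ \bigl(2(1-6\varepsilon)^2-1\bigr)|\bm u|^2 ,
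\]
and the last coefficient is positive. In each group of $16$ the cross terms cancel, which leaves $\sum_{m,i}g_{mi}^2$. So $q$ is positive definite, and by sect.~C the point attracts. This proves (iii).

\paragraph{E. Central rest points of locally tree-like formulae.}
The factor graph joins each clause to its variables. Call a formula \emph{$R$-sparse} if no connected subgraph of this graph with at most $R$ vertices has more edges than vertices. For fixed $R$, both of our random ensembles are $R$-sparse w.h.p., as the expected number of such subgraphs is $O(1/N)$.

Let $j\ge1$ and $\Delta\ge2$. In a \emph{$(j,\Delta)$-marking}, each clause marks $j$ of its variables, and each variable is marked at most $\Delta$ times. Put
\[
\theta_1=\sqrt{1-\frac1\Delta}-\frac{j-1}{\sqrt{\Delta(k-1)}},\qquad
\theta_0=1-\frac{j}{\sqrt{\Delta(k-1)}},\qquad \theta=j\theta_1^2+(k-j)\theta_0^2 .
\]
We prove the following. \emph{If $\theta<k/2$, there is $R=R(k,j,\Delta)$ such that, in any $R$-sparse formula with a $(j,\Delta)$-marking, every central rest point is a saddle.}

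\medskip\noindent{\bf E.1 Test vectors.}
Attach infinite trees of auxiliary marked clauses, on new variables, so that every variable $i$ is marked by a set $B_i$ of exactly $\Delta$ clauses. The auxiliary clauses carry no weight. Take an orthonormal vector $e_i$ for each variable, and a large integer $L$. For $i\in m$ define $\eta^0_{im}=e_i$ and, for $1\le\ell\le L$,
\[
\xi^\ell_{mi}=-\frac{c_{mi}}{\sqrt{k-1}}\sum_{i'\in m,\ i'\ne i}c_{mi'}\eta^{\ell-1}_{i'm},\qquad
\eta^\ell_{im}=\frac1{\sqrt{|B_i\setminus\{m\}|}}\sum_{n\in B_i\setminus\{m\}}\xi^\ell_{ni}.
\]
Set
\[
u_i=\frac1{\sqrt{\Delta L}}\sum_{\ell=1}^L\sum_{n\in B_i}\xi^\ell_{ni}.
\]
Call an original clause $m$ \emph{good} if the ball of radius $2L+1$ about it in the factor graph is a tree, and \emph{bad} otherwise. For a good clause, $\eta^\ell_{im}$ is a unit vector supported on variables at distance $2\ell+1$ from $m$, in the branch through $i$. So the vectors $\eta^\ell_{im}$, with $i\in m$ and $0\le\ell\le L$, are orthonormal.

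The inner sum in $u_i$ equals $\xi^\ell_{mi}+\sqrt{\Delta-1}\,\eta^\ell_{im}$ if $m$ marks $i$, and $\sqrt\Delta\,\eta^\ell_{im}$ otherwise. Hence $|u_i|=1$ for each variable of a good clause $m$. In $\sqrt L\sum_{i\in m}c_{mi}u_i$, the coefficient of $c_{mi}\eta^\ell_{im}$ for $0<\ell<L$ is $\theta_1$ if $m$ marks $i$, and $\theta_0$ otherwise. The coefficients for $\ell=0,L$ are bounded. Therefore
\begin{equation}\label{good}
2\Bigl|\sum_{i\in m}c_{mi}u_i\Bigr|^2-\sum_{i\in m}|u_i|^2=2\theta-k+O(1/L).
\end{equation}
Fix $L$ such that this is at most $\theta-k/2<0$. Replace by zero each $u_i$ that is not a unit vector. This does not affect the good clauses, and for a bad clause the left side of (\ref{good}) is now at most $2k^2$.

\medskip\noindent{\bf E.2 Bad clauses carry little weight.}
Each bad clause lies within distance $2L+1$ of a cycle of length at most $4L+2$. Fix $h>L+1$. If $R$ is large in terms of $L$ and $h$, the neighbourhoods of radius $2h$ of these short cycles are disjoint, and each contains only one cycle. In such a neighbourhood, put a clause at distance $x$ from the cycle in layer $\lceil x/2\rceil$.

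Since $k\ge3$, each clause $m$ in a layer $\ell<h$ has a variable farther from the cycle than itself. All other clauses containing this variable lie in layer $\ell+1$. By the first identity in (\ref{central}), their total weight is at least $p_m$. Different clauses $m$ give disjoint sets of such clauses. So the weights of the layers $0,1,\dots,h$ are nondecreasing. The bad clauses lie in the layers $0,\dots,L+1$, and their total weight is therefore at most $(L+2)/(h+1)$.

For large $h$, the $\bm p$-average of the left side of (\ref{good}) is thus negative. By (\ref{central}), this average is a sum of values $q(\bm v)$, one for each coordinate of the vectors $u_i$. One of these values is negative, so the rest point is a saddle.

\paragraph{F. Random $3$-SAT.}
For $k=3$, $j=2$ and $\Delta=12$ we have
\[
\theta=2\Bigl(\sqrt{11/12}-1/\sqrt{24}\Bigr)^2+\Bigl(1-2/\sqrt{24}\Bigr)^2=1.485\ldots<3/2 .
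\]
We show that a $(2,12)$-marking exists w.h.p.\ when $\alpha\le5.2$. Form a network with capacity $2$ from a source to each clause, $1$ from each clause to each of its variables, and $12$ from each variable to a sink. By the max-flow min-cut theorem, the marking exists if every set $S$ of variables satisfies
\begin{equation}\label{hall}
\sum_m\bigl(|m\cap S|-1\bigr)_+\le12|S| .
\end{equation}
For $0\le n\le3$ we have $z^{(n-1)_+}=1+(z-1)\binom n2+(z-1)(z-2)\binom n3$. So if $|S|=xN$ and $z\ge2$, Markov's inequality bounds the probability that (\ref{hall}) fails by
\[
z^{-12xN}\bigl[1+3(z-1)x^2+(z-1)(z-2)x^3\bigr]^{5.2N}.
\]

For $x\le e^{-2}$ take $z=1/x$. The bracket is at most $1+4x$, and there are at most $(e/x)^{xN}$ sets of this size. Their total failure probability is at most $(e^{21.8}x^{11})^{|S|}$. This is at most $e^{-0.2|S|}$ and tends to zero for each fixed $|S|$, so its sum over the sizes is $o(1)$.

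For $x>e^{-2}$ take $z=3$, and put $u=x-\frac12\ge-0.365$. The exponential dominates its cubic Taylor polynomial, and so
\[
3e^{2.5u}-(1+6x^2+2x^3)\ge\tfrac14+\tfrac38u^2+\tfrac{93}{16}u^3>0 .
\]
As $12\ln3>13$, each set fails with probability at most $e^{5.2(\ln3-1.25)N}<e^{-0.78N}$. There are at most $2^N$ sets, so the total is again $o(1)$.

By sects.~D and E, w.h.p.\ all rest points are saddles, and by sect.~B there is no trap. The non-solutions are then covered by countably many open sets, each of which retains the spins for ever only from a null set of initial conditions. This proves (iv).

\paragraph{G. Regular random $k$-SAT.}
For $d\ge k$, the quantity $2(\sqrt{d-1}-\sqrt{k-1})^2-d$ has the sign of $d^2-(12k-8)d+4k^2$. It is negative for $k\le d<d_k$ and positive for $d>d_k$.

If $d<d_k$, let each clause mark all its variables, and take $\Delta=\max(d,k)$. Then $\theta=k(\sqrt{\Delta-1}-\sqrt{k-1})^2/\Delta<k/2$. Sect.~E, together with (ii) and (iii), gives the first half of (v).

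Now let $d>d_k$. The centre with uniform $\bm p$ is a rest point. By (\ref{central}) and sect.~C, it is enough to show that w.h.p.
\begin{equation}\label{edge}
\sum_m\Bigl(\sum_{i\in m}c_{mi}v_i\Bigr)^2\ge\Bigl[\bigl(\sqrt{d-1}-\sqrt{k-1}\bigr)^2-o(1)\Bigr]|\bm v|^2\qquad\text{for all }\bm v .
\end{equation}
The spectral bound for random biregular graphs \cite[Theorem 4]{BDH}, applied to the graph of literals and clauses, gives a weaker estimate that suffices for $d>2d_k$. To reach $d_k$ we use the following case of the theorem of Barbieri and Jezernik \cite{BJ}.

\emph{Let $\Gamma$ be the free product of cyclic groups $\langle x\rangle$ and $\langle y\rangle$ of orders $d$ and $k$. Let it act on $n$ points through a uniformly random homomorphism to the symmetric group. For each fixed $T\in\mathbb C[\Gamma]$, the norm of $T$ on the functions of sum zero converges in probability, as $n\to\infty$, to its norm on $\ell^2(\Gamma)$.}

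\medskip\noindent{\bf G.1 The operator.}
Take $n=dN=kM$, the projections $\Pi_x=d^{-1}\sum_{j<d}(-1)^jx^j$ and $\Pi_y=k^{-1}\sum_{j<k}y^j$, and $T=\Pi_x-\Pi_x\Pi_y\Pi_x$. Suppose first that all cycles of $x$ and $y$ have full length. Regard the $x$-cycles as variables, with signs alternating along each cycle, and the $y$-cycles as clauses. The points are then the edges of a factor graph. The range of $\Pi_x$ consists of the functions $f(m,i)=c_{mi}v_i$, and for these
\[
|f|^2=d|\bm v|^2,\qquad|\Pi_yf|^2=\frac1k\sum_m\Bigl(\sum_{i\in m}c_{mi}v_i\Bigr)^2 .
\]
So (\ref{edge}) says that $\|T\|\le1-\beta+o(1)$, where $\beta=(\sqrt{d-1}-\sqrt{k-1})^2/(kd)$.

On $\ell^2(\Gamma)$ the factor graph is an infinite tree. Orient it towards an end, and split the matrix $(c_{mi})$ into two parts. The part that sends each variable to its $d-1$ child clauses multiplies norms by exactly $\sqrt{d-1}$. The other part has norm at most $\sqrt{k-1}$. Hence $\|T\|\le1-\beta$ on the tree. Since $T$ annihilates constants, the theorem gives $\|T\|\le1-\beta+o(1)$ w.h.p.\ for a uniformly random homomorphism.

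\medskip\noindent{\bf G.2 Removing the short cycles.}
In a uniformly random homomorphism, some cycles of $x$ and $y$ may be too short. A given cycle type with $c$ cycles of bounded length is shared by $n^{n-c}e^{O(n)}$ permutations, and there are polynomially many such types. So w.h.p.\ only $O(n/\ln n)$ points lie in short cycles.

Regroup the points in short $x$-cycles uniformly at random into $d$-cycles, and likewise regroup those in short $y$-cycles into $k$-cycles. Call the resulting variables and clauses \emph{new}, and let $T'$ be the resulting operator. The two modified permutations are independent and their laws are invariant under conjugation. They therefore give the regular ensemble, before the conditioning on distinct variables. By the same invariance, given the modified permutations and the numbers of new variables and clauses, these form uniformly random subsets.

Fix a large $R$. We claim that w.h.p.\ the vertices within distance $3R$ of a new vertex span a forest. The expected number of cycles of length $\ell$ in the factor graph is at most $B^\ell$, for some $B=B(d,k)$. As the degrees are bounded, each such cycle has at least $\ell/B_R$ vertices whose $3R$-balls are disjoint, for a constant $B_R$. All these balls contain a new vertex with probability at most $\varepsilon_n^{\ell/B_R}$, where $\varepsilon_n=O(1/\ln n)$. Summing over $\ell$ proves the claim.

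On the edges choose a unit vector field $\chi=(\chi_1,\chi_2)$ with Lipschitz constant $O(1/R)$, such that $\chi_2=0$ within distance $R$ of the new vertices and $\chi_1=0$ beyond distance $2R$. The operator $T'$ is symmetric and has bounded range, so for real $f$
\[
\langle f,T'f\rangle-\sum_{j=1,2}\langle\chi_jf,T'\chi_jf\rangle
=\frac12\sum_{e,e'}T'_{ee'}f_ef_{e'}|\chi(e)-\chi(e')|^2=O(R^{-2})|f|^2 .
\]
The term with $j=1$ is computed inside the forest, and so it is at most $(1-\beta)|\chi_1f|^2$. In the term with $j=2$ we may replace $T'$ by $T$. Thus $\|T'\|\le1-\beta+O(R^{-2})+o(1)$ w.h.p., and $R$ is arbitrary. Finally, the event that no clause repeats a variable has probability bounded away from zero, so conditioning on it preserves the conclusion. This proves (\ref{edge}), and with it (v).

\paragraph{H. Locked occupation problems.}
The clause that forbids an assignment $\bm x\in\{-1,1\}^k$ has sign vector $-\bm x$. Suppose that each constraint has a probability law that gives positive mass to exactly its forbidden assignments, has mean zero, and has covariance greater than $\frac12I$. Average these laws over the constraints to obtain $\bm p$. By (\ref{central}), the centre is then a rest point with $q$ positive definite, and by sect.~C it attracts.

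For a parity equation with $k\ge3$, the uniform law on the forbidden assignments has mean zero and covariance $I$.

For a locked constraint we use laws that are uniform given $S=\sum_ix_i$. Such a law has mean zero and covariance $I$ exactly when $\mathbb ES=0$ and $\mathbb ES^2=k$. The values $S=\pm k$ are forbidden, and equal masses on them give mean zero and second moment $k^2$. There is also a law on forbidden values with mean zero and second moment at most $k$. If $k$ is even, use $S=0$ when this value is forbidden, and equal masses on $\pm2$ otherwise. If $k$ is odd, use equal masses on $\pm1$ when both are forbidden. If instead $S=1$, say, is allowed, then $-1$ and $3$ are forbidden, and masses $\frac34$ and $\frac14$ on them give second moment $3$.

A mixture of the two laws has $\mathbb ES=0$ and $\mathbb ES^2=k$. To make all masses positive, mix in a small multiple of a fully supported law of mean zero. One obtains such a law from the uniform law on the forbidden assignments by adding mass at $S=k$ or at $S=-k$ and normalizing. The covariance stays above $\frac12I$, which proves (vi).

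\paragraph{I. XORSAT from the standard start.}
For a single parity equation, sects.~C and H show that the standard start converges to the centre with some probability $\pi_0>0$. In random $3$-XORSAT, w.h.p.\ $(\gamma e^{-9\gamma}+o(1))N$ equations share no variable with any other, by the second moment method. They evolve independently. So the probability that none of them converges to its centre is exponentially small. This is the first statement of (vii).

For the second statement, write the equations as $s_is_js_l=J$, with $J=\pm1$ depending on the equation. Let $\|\cdot\|$ be the maximum norm, and let $\langle\cdot\rangle_i$ be the average over the equations, or the clauses, that contain $i$. By enlarging $C$ we may assume that $d$ exceeds any given constant.

\medskip\noindent{\bf I.1 Reaching a small cube.}
With unit weights, the four clauses of an equation contribute
\[
\tfrac1{16}\bigl[(1+s_i^2)(1+s_j^2)(1+s_l^2)-8Js_is_js_l\bigr]
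\]
to $V$. Use the time $u=td/8$, and fix $U$. For $u\le U$ we have $1\le a_m\le e^{8U/d}$, and hence
\[
\frac{ds_i}{du}=-s_i\bigl\langle(1+s_j^2)(1+s_l^2)\bigr\rangle_i+4\langle Js_js_l\rangle_i+O(U/d).
\]
Let $\bm r(u)$ solve this system with only the first term kept, and with $\bm r(0)=\bm s(0)$. Then $\|\bm r(u)\|\le e^{-u}$. The signs of the $r_i$ are constant, and their absolute values depend only on the initial absolute values.

Condition on these absolute values. Then $\langle Jr_jr_l\rangle_i$ is an average of $d$ independent centred variables in $[-1,1]$, because the pairs $\{j,l\}$ are disjoint. It is also $8$-Lipschitz in $u$. For fixed $\eta>0$, apply Hoeffding's inequality on a grid of times. Except with probability $CNe^{-cd}$, all these averages are at most $\eta$ in absolute value throughout $[0,U]$.

The vector field has an absolute Lipschitz constant in the maximum norm, so Gronwall's inequality gives $\|\bm s(U)-\bm r(U)\|\le C_U(\eta+1/d)$. Let $b_m=a_me^{-t/8}$. Given an absolute constant $\delta>0$, choose $U$ large, then $\eta$ small, then $d$ large. At $u=U$ we obtain $\|\bm s\|\le\delta$ and $\|\bm b-\bm1\|\le\delta$.

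\medskip\noindent{\bf I.2 Convergence from the small cube.}
Use the time $\tau=t/8$, and put $f_i=\langle b_mc_{mi}\rangle_i$ and $\nu=de^\tau\ge4$. Within each equation the signs $c_{mi}$ have mean zero and are uncorrelated. So, as long as $\|\bm s\|+\|\bm b-\bm1\|\le\varepsilon$, expanding (\ref{flow}) gives
\[
s_i'=\nu\bigl[f_i-s_i+O(\varepsilon\|\bm s\|)\bigr],\qquad f_i'=-s_i+O(\varepsilon\|\bm s\|),\qquad(\ln b_m)'=O(\|\bm s\|),
\]
with absolute implied constants. Let $F=\max_i\max\{|f_i|,\,2|s_i-f_i|\}$, so that $\|\bm s\|\le\frac32F$. If $|f_i|=F$, then $|f_i|'\le-\frac12F+O(\varepsilon F)$. If $2|s_i-f_i|=F$, its derivative is at most $-\nu F+3F+O(\nu\varepsilon F)$. For a small absolute $\varepsilon$, both bounds are at most $-F/4$.

Thus $F$ decays at rate $1/4$ from an initial value $O(\delta)$, and each $\ln b_m$ changes by $O(\delta)$ in total. If $\delta$ is small compared with $\varepsilon$, the condition $\|\bm s\|+\|\bm b-\bm1\|\le\varepsilon$ never fails. Therefore $\bm s\to\bm0$, which completes the proof of (vii).

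\end{document}
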